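# The worst-case norm of Clarke subdifferentials of spectral mappings in Euclidean Jordan algebras, up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let g be a symmetric mapping that is L-Lipschitz for a symmetric gauge, and let G be the spectral mapping it generates in a Euclidean Jordan algebra of rank r. We prove that every element of a Clarke subdifferential of G has norm at most (⅔ log₂ r + 2)L for the corresponding norm of the algebra. For real symmetric or complex Hermitian matrices with the operator norm, this bound is optimal up to the additive constant, even among gradients of separable spectral functions. In particular, the largest operator-norm Lipschitz constant that a real 1-Lipschitz function can have on r × r Hermitian matrices is ⅔ log₂ r + O(1).

**Keywords:** Euclidean Jordan algebras, spectral mappings, Clarke subdifferential, operator Lipschitz functions.

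**AMS Classification:** 49J52, 17C20, 47A55, 15A60

## 1 Introduction

Non-smooth Newton methods replace a missing Jacobian by an element of the Bouligand or Clarke subdifferential [QS93]. For a spectral mapping $G$, one would like to deduce the properties of these sets from the symmetric mapping $g$ that generates $G$. Baes takes up this program in [Bae08]. In Theorem 4.1 there, he seeks an outer description of the elements $Vh$, for $V\in\partial_CG(u)$, through majorization relations on the pieces of $h$. This suggests a quantitative question. *How large can the eigenvalues of $Vh$ be, compared with those of $h$?*

Local Lipschitz continuity passes from $g$ to $G$ [Bae06, DSST20], but the Lipschitz constant need not. For the operator norm, the constant of the matrix absolute value already grows with the dimension [Kat73, Dav88]. Aleksandrov and Peller [AP11, Section 11] proved that
$$\|f(X)-f(Y)\|_\infty\le C(1+\ln r)\,\mathrm{Lip}(f)\,\|X-Y\|_\infty$$
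for Hermitian matrices of order $r$. Here $C$ is an unspecified absolute constant, and the order $\ln r$ is optimal. Explicit bounds for convex and concave $f$ appear in [Aud13], and dimension-free bounds hold in Schatten $p$-norms for $1<p<\infty$ [PS11, CMPS14]. To our knowledge, the coefficient of the logarithm has not been determined, even in this separable case.

We show that, for real $f$ and for general spectral mappings, the worst amplification is
$$\tfrac23\log_2r+O(1)=0.9617\ldots\ln r+O(1).$$
The upper bound holds in every Euclidean Jordan algebra and for every symmetric gauge. The lower bound holds for real symmetric and complex Hermitian matrices with the operator norm. The classical source of logarithmic growth is the multiplier $[\mathrm{sign}(i-j)]$, whose norm is only $\frac2\pi\ln r+O(1)$ [Mat93]. Our extremal examples come from a balanced binary tree instead.

Section 2 reduces the question to the trace norm of certain sign matrices. Section 3 bounds that norm by an entropy, using an induction on an auxiliary function in the manner of Burkholder [Bur84] and the integral formula of Coulson [Cou40]. Section 4 contains the two main theorems.

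## 2 Preliminaries on Euclidean Jordan algebras

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, eigenvalue mapping $\lambda$, quadratic operator $Q_a$ and inner product $\mathrm{tr}(uv)$; see [FK94]. The cone of squares defines the order $\preceq$.

A *symmetric gauge* is a norm $\phi$ on $\mathbb R^r$ that is invariant under permutations and sign changes. It defines a norm $\|h\|_\phi:=\phi(\lambda(h))$ on $\mathcal J$ [Bae07]. The gauges $\ell_1$ and $\ell_\infty$ give the mutually dual norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

Let $\Omega\subseteq\mathbb R^r$ be open and permutation invariant. Let $g:\Omega\to\mathbb R^r$ be Lipschitz and *symmetric*, meaning that it commutes with permutations. The spectral mapping generated by $g$ is defined on $\Omega_{\mathcal J}:=\lambda^{-1}(\Omega)$ by
$$G\Big(\sum_i\lambda_ic_i\Big):=\sum_ig_i(\lambda)c_i,$$
where $\{c_1,\dots,c_r\}$ is a Jordan frame. It is locally Lipschitz [Bae06, Proposition 4.5.1]. The set $\partial_BG(u)$ consists of the limits of Jacobians of $G$ at points tending to $u$, and $\partial_CG(u)$ is its convex hull.

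Fix a Jordan frame, and write $h=\sum_{i\le j}h_{ij}$ for the Peirce decomposition of $h$. For a real symmetric matrix $M$, set $M\bullet h:=\sum_{i\le j}M_{ij}h_{ij}$.

**Theorem 2.1 ([Bae07, Theorem 51])** *Suppose that $u=\sum_i\lambda_ic_i$ has distinct eigenvalues and that $G$ is differentiable at $u$. Then $g$ is differentiable at $\lambda$, and*
$$G'(u)h=\sum_{i,j}g'_{ij}(\lambda)\,\mathrm{tr}(c_jh)\,c_i+\omega\bullet h,$$
*where $\omega_{ii}:=0$ and $\omega_{ij}:=(g_i(\lambda)-g_j(\lambda))/(\lambda_i-\lambda_j)$ for $i\ne j$.*

This is the only differentiation formula we use. We do not rely on the description of $\partial_BG(u)$ in [Bae08, Theorem 3.1], which omits some limits of the quotients $\omega_{ij}$. For $g(x,y)=(|x|,|y|)$ at the origin, these limits fill $[-1,1]$.

The next lemma combines a standard duality for Schur multipliers with the Schur product theorem in Jordan algebras (see [Gow20]). We write $D_v$ for the diagonal matrix with diagonal $v$.

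**Lemma 2.2** *Suppose that $\|D_vMD_v\|_1\le\gamma$ for every unit vector $v$ with positive entries. Then $\|M\bullet h\|_\phi\le\gamma\|h\|_\phi$ for every $h$ and every symmetric gauge $\phi$.*

**Proof**

Let $C$ be the set of diagonals of $M^++M^-$, taken over all decompositions $M=M^+-M^-$ into positive semidefinite matrices. It is a closed convex subset of $\mathbb R^r_+$, and $C+\mathbb R^r_+=C$.

Suppose that $\gamma\mathbf 1\notin C$. Then some $p\ge0$ satisfies $\inf_{x\in C}p^Tx>\gamma\sum_ip_i$. After increasing $p$ slightly and normalizing, we can write $p_i=v_i^2$ with $v$ as in the statement. Let $B_\pm$ be the positive and negative parts of $B=D_vMD_v$. The choice $M^\pm=D_v^{-1}B_\pm D_v^{-1}$ gives $p^Tx=\|B\|_1\le\gamma$, a contradiction.

Hence we can choose $M^\pm$ with $(M^++M^-)\bullet e=\gamma e$. For $a\in\mathbb R^r$, the map $h\mapsto(aa^T)\bullet h$ is the quadratic operator of $\sum_i a_ic_i$. The maps $h\mapsto M^\pm\bullet h$ therefore preserve the order, and $-e\preceq h\preceq e$ implies $-\gamma e\preceq M\bullet h\preceq\gamma e$. This proves the claim for $\|\cdot\|_\infty$, and by self-adjointness for $\|\cdot\|_1$.

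The sum of the $k$ largest absolute eigenvalues of $h$ equals $\min\{\|h'\|_1+k\|h''\|_\infty:h=h'+h''\}$. The claim thus holds for these norms, and then for every $\phi$ by Ky Fan's dominance theorem [Bha97, Chapter IV]. ■

We define *nested sign matrices* recursively. The $1\times1$ zero matrix is one. If $M_1,M_2$ are nested sign matrices, $\sigma=\pm1$, and $J$ is an all-one block, then so is
$$\begin{pmatrix}M_1&\sigma J\\ \sigma J^T&M_2\end{pmatrix}.\tag{1}$$
Up to relabeling, these are the Seidel matrices of cographs.

**Lemma 2.3** *If $|\omega_{ij}|\le1$ for all $i,j$, then the matrix $\omega$ of Theorem 2.1 is a convex combination of nested sign matrices.*

**Proof**

Assume $\lambda_1>\dots>\lambda_r$. We use the exponential race that realizes Luce's choice model [Luc59]. For $1\le k<r$, let $\tau_k$ be exponential with rate $\lambda_k-\lambda_{k+1}$, and let $\sigma_k$ be a random sign with mean $\omega_{k,k+1}$, all independent.

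For $i<j$, set $M_{ij}=M_{ji}:=\sigma_k$, where $k$ minimizes $\tau_k$ over $i\le k<j$. Set $M_{ii}:=0$. Splitting at the smallest $\tau_k$ and iterating shows that $M$ is almost surely a nested sign matrix. Moreover,
$$\mathbb E\,M_{ij}=\sum_{k=i}^{j-1}\frac{\lambda_k-\lambda_{k+1}}{\lambda_i-\lambda_j}\,\omega_{k,k+1}=\omega_{ij}.\qquad■$$

## 3 An entropy bound for nested sign matrices

Let $M$ be a nested sign matrix, let $v$ have positive entries, and put $B:=D_vMD_v$. Define
$$p:=v^Tv,\qquad m:=\frac{v^TBv}{p^2}\in[-1,1],\qquad w(k):=v^T(kI+\mathrm iB)^{-1}v\quad(k>0).$$
Our auxiliary function is
$$\Phi(M,v):=\|B\|_1+\frac1\pi\int_0^\infty\ln\big(1+|w(k)|^2\big)\,dk+\chi\,p\,m^2,$$
where
$$\chi:=\frac1\pi\int_0^\infty\frac{\frac43s^2\,ds}{(s^2+\frac{10}9)(s^2+\frac{16}9)(s^2+\frac{40}9)}=\frac1{20+6\sqrt{10}}<0.026.\tag{2}$$
It is even in $M$ and homogeneous of degree two in $v$. We shall show that the operation (1) increases $\Phi$ by at most two thirds of the entropy of the split.

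First we locate $\zeta:=1/w=\kappa+\mathrm i\mu$. Let $\nu_l$ be the eigenvalues of the compression of $B$ to $v^\perp$. The Frobenius norm of $B$ is at most $p$, so $|\nu_l|\le p$. A Schur complement gives
$$\zeta=\frac kp+\mathrm im+\frac1p\sum_l\frac{b_l^2}{k+\mathrm i\nu_l}$$
for some real $b_l$. With $\eta:=\sum_lb_l^2/(k^2+\nu_l^2)$, we get
$$\kappa=\frac kp(1+\eta),\qquad\eta\ge0,\qquad|\mu-m|\le\eta.\tag{3}$$

Now let $M$ have the form (1), and split $v=(v_1,v_2)$ accordingly. Subscripts $1,2$ refer to the two blocks. Put $a_j:=p_j/p$ and $\tau:=a_1a_2$. By evenness, we assume $\sigma=-1$. Block elimination gives
$$\det(kI+\mathrm iB)=\det(kI+\mathrm iB_1)\det(kI+\mathrm iB_2)(1+w_1w_2),\qquad w=\frac{w_1+w_2+2\mathrm iw_1w_2}{1+w_1w_2}.$$
Coulson's formula reads $\|B\|_1=\frac1\pi\int_0^\infty\ln|\det(I+\mathrm iB/k)|^2dk$. It follows from $\int_0^\infty\ln(1+\nu^2/k^2)\,dk=\pi|\nu|$. We deduce that
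$$\Gamma:=\Phi(M,v)-\Phi(M_1,v_1)-\Phi(M_2,v_2)=\frac1\pi\int_0^\infty\ln\big(1+A(\zeta_1,\zeta_2)\big)dk+\chi p\,\Theta,\tag{4}$$
where
$$A(\zeta_1,\zeta_2):=\frac{4(\kappa_1\kappa_2+1+\mu_1+\mu_2)}{(1+|\zeta_1|^2)(1+|\zeta_2|^2)},\qquad\Theta:=(2\tau-a_1^2m_1-a_2^2m_2)^2-a_1m_1^2-a_2m_2^2.$$

We need two elementary estimates for $A$. In both, $\zeta_j=\kappa_j+\mathrm i\mu_j$ are arbitrary complex numbers subject to the stated conditions.

**Lemma 3.1** *Let $0<x\le y\le4x$ and $-\frac23\le\delta\le\frac43$. Put*
$$q:=xy,\quad d:=(y-x)^2,\quad D:=q+\tfrac{10}9,\quad n:=q+\tfrac53,\quad t:=\frac q{3D},\quad W:=D^2+\tfrac67d.$$
*Let $\kappa_1=x(1+\eta_1)$ and $\kappa_2=y(1+\eta_2)$ with $\eta_1,\eta_2\ge0$. Assume one of the following:*

*(a) $\mu_1+\mu_2-\frac23\le\delta+\eta_1+\eta_2$;*

*(b) $y=4x$ and $\mu_2-\frac13\le\delta+\eta_2$.*

*Then $A(\zeta_1,\zeta_2)\le4(n+t\delta)/W$.*

**Proof**

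Set
$$R:=\frac yx,\quad F:=q+\tfrac89,\quad\varepsilon:=\frac{6d}{7D},\quad E:=\frac WD=D+\varepsilon,\quad\ell:=\frac W{n+t\delta}.$$
Since $d\le\frac94q$, we have $\varepsilon\le\frac{27q}{14D}\le\frac{2q}D$ and $E\le3q+\frac{10}9$. The bounds on $\delta$ give $n+t\delta\le\frac32D$ and $(n+t\delta)(q+\frac23)\ge D(q+1)$. Hence
$$\tfrac23E\le\ell\le E\,\frac{q+2/3}{q+1}\le3q+\tfrac{20}{27}.\tag{5}$$

*Separation of the variables.* Let $\Delta:=\mu_1+\mu_2-\frac23$, $\xi_1:=x\eta_1$ and $\xi_2:=y\eta_2$. Put $\vartheta:=0$ in case (a) and $\vartheta:=(\mu_1-\frac13)_+$ in case (b). In both cases, $\Delta\le\delta+\eta_1+\eta_2+\vartheta$.

We have $\frac23E=(1-t)W/n$, and $\ell-W/n$ has the sign of $-\delta$. Thus
$$\ell n+(\ell-\tfrac23E)\delta=W+(1-t)(\ell-W/n)\delta\le W.$$
Since $\kappa_1\kappa_2+1+\mu_1+\mu_2=n+\Delta+q(\eta_1+\eta_2+\eta_1\eta_2)$, it follows from (5) that
$$\ell(\kappa_1\kappa_2+1+\mu_1+\mu_2)\le W+\tfrac23E\Delta+(\ell-\tfrac23E)\vartheta+E(y\xi_1+x\xi_2)+\ell\xi_1\xi_2.$$

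Let $K_1:=1+x^2$, $K_2:=1+y^2$ and $P:=K_1K_2-\frac1{81}=DF+d$. Expand $(1+|\zeta_1|^2)(1+|\zeta_2|^2)$, use $\mu_1^2\mu_2^2\ge\frac29\mu_1\mu_2-\frac1{81}$, and discard nonnegative terms. We see that it suffices to prove $T_1+T_2\ge0$, where
$$T_1:=P-W+K_2\mu_1^2+K_1\mu_2^2+\tfrac29\mu_1\mu_2-\tfrac23E\Delta-(\ell-\tfrac23E)\vartheta,$$
$$T_2:=K_2\xi_1^2+K_1\xi_2^2-(\ell-4q)\xi_1\xi_2+(2xK_2-Ey)\xi_1+(2yK_1-Ex)\xi_2.$$

*The term $T_1$.* Put $\mu^*:=E(K_1-\frac19)/(3P)$. Minimizing over $\mu_2$ gives
$$T_1\ge P-W+\tfrac49E-\frac{E^2(2F+d)}{9P}+\Big[\frac P{K_1}(\mu_1-\mu^*)^2-(\ell-\tfrac23E)\vartheta\Big].$$
The bracket is nonnegative. This needs proof only in case (b), with $\mu_1>\frac13$. There $K_1=1+\frac q4$ and
$$4P-D(2q+\tfrac{32}9)=2q^2+\tfrac{101}9q\ge\varepsilon(2q+\tfrac{32}9).$$
Consequently,
$$\frac{4P}{K_1}\big(\tfrac13-\mu^*\big)=\frac{4P-E(q+\frac{32}9)}{3K_1}\ge\frac{Eq}{3(q+1)}\ge\ell-\tfrac23E.$$
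The inequality $(\mu_1-\mu^*)^2\ge4\vartheta(\frac13-\mu^*)$ now settles the bracket.

Using $(2F+d)/P=2/D+(q-\frac89)d/(DP)$, we conclude that
$$T_1\ge\frac d9\Big(\frac97-Z\Big),\qquad Z:=\frac{12\varepsilon}{7D^2}+\frac{(q-\frac89)E^2}{DP}.\tag{6}$$

*The term $T_2$.* The coefficient of $\xi_2$ equals $x(2R+2q-E)$, which is positive because $\varepsilon\le d/q\le R-1$. By (5), the quadratic part of $T_2$ is at least $(Rq+\frac67)\xi_1^2$. The coefficient of $\xi_1$ is $-(y-x)\beta(R)$, where
$$\beta(R):=\tfrac{10}9-q-\frac F{R-1}+\frac{6q}{7D}(R-1).$$
If $R=1$, that coefficient is $xF>0$ and $d=0$, so the proof is complete. Otherwise,
$$T_2\ge-\frac{d\,\beta(R)_+^2}{4(Rq+6/7)}.$$
For fixed $q$, the quotient $\beta(R)_+^2/(Rq+\frac67)$ is nondecreasing on $(1,4]$. Indeed,
$$2\beta'(R)(Rq+\tfrac67)-q\beta(R)\ge F(\tfrac{11}9q+\tfrac4{21})-\tfrac{10}9q\ge0.$$
Also,
$$\beta(4)=\tfrac{22}{27}-\tfrac43q+\frac{18q}{7D}=\tfrac{62}{27}+\tfrac{18}7-\Big(\tfrac43D+\frac{20}{7D}\Big).$$
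The first expression is at most $q+\frac{22}{27}$. The second is at most $1$, by the arithmetic-geometric mean inequality. Thus
$$T_2\ge-\frac d9\psi(q),\qquad\psi(q):=\frac{9\min\{1,q+22/27\}^2}{16q+24/7}.\tag{7}$$

*Conclusion.* By (6) and (7), it remains to check that $Z+\psi\le\frac97$.

Suppose $q\le\frac89$. Since $q/D^3\le0.12$, the first term of $Z$ is at most $0.4$. Since $E^2F\ge D^2F+\frac{12}7dF\ge DP$, the second is at most $1-\frac{16}{9F}$. The function $\psi$ is convex on $[0,\frac5{27}]$ and on $[\frac5{27},\frac89]$. Its values at the three endpoints are below $1.75$, $1.41$ and $0.51$, so $\psi\le1.8-1.44q$. Therefore
$$Z+\psi\le4.48-\Big(\frac{16}{9F}+1.44F\Big)\le4.48-3.2<\tfrac97.$$

Suppose $q\ge\frac89$. Then $W/P\le D/F$ gives $Z\le(D-2+\varepsilon)/F$, while $\psi\le1/F$. Hence
$$Z+\psi\le1+\frac1F\Big(\frac{11}9-\frac{20}{9D}\Big)\le\frac97.$$
The last inequality is equivalent to $\frac27D+\frac{20}{9D}\ge\frac97$, which holds by the arithmetic-geometric mean inequality. ■

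**Lemma 3.2** *Suppose that $0<\kappa_1\le k/4$, $\kappa_2\ge k$ and $\mu_2\le\kappa_2/k$. Then*
$$-\frac\partial{\partial\kappa_1}\ln(1+A)\le\frac4k\cdot\frac{\kappa_1^2}{(1+\kappa_1^2)(2+\kappa_1^2)}.$$

**Proof**

The left-hand side equals $4N_1/((1+|\zeta_1|^2)N_2)$, where
$$N_1:=\kappa_2(\kappa_1^2-1-\mu_1^2)+2\kappa_1(1+\mu_1+\mu_2),\qquad N_2:=(1+|\zeta_1|^2)(1+|\zeta_2|^2)(1+A).$$
Put $s:=\kappa_1/\kappa_2\le\frac14$, $z:=4\kappa_1/k\le1$ and $S:=(1-\mu_1\mu_2)^2+(\mu_1+\mu_2+2)^2$. Maximizing over $\mu_1$ gives
$$N_1/\kappa_2\le\kappa_1^2-1+2s(1+\mu_2)+s^2.$$
Expanding $N_2$ gives $N_2\ge\kappa_2^2(1+\kappa_1^2+4s+s^2)+S$, and hence
$$N_2/(k\kappa_2)\ge(\kappa_1^2+1+z)+s^2(1+S/\kappa_1^2).$$

Let $\rho:=\kappa_1^2/(2+\kappa_1^2)$. Since $z\le1$, we have $\kappa_1^2-1+z\le\rho(\kappa_1^2+1+z)$.

If $\mu_2<\frac12$, then $2s(1+\mu_2)+s^2\le4s\le z$. If $\mu_2\ge\frac12$, we still have $2s(1+\mu_2)\le z$. In that case $S\ge(\mu_2+2)^2-3\ge2$, so that $s^2\le\rho s^2(1+S/\kappa_1^2)$. In both cases, $N_1/N_2\le\rho/k$. ■

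**Proposition 3.3** *The increment (4) satisfies*
$$\Gamma\le\tfrac23\Big(p_1\log_2\frac p{p_1}+p_2\log_2\frac p{p_2}\Big).\tag{8}$$

**Proof**

By symmetry, assume $p_1\ge p_2$.

*Case 1: $p_1\le4p_2$.* Normalize $p=1$, and let $z:=1-4\tau\in[0,0.36]$. By (3), Lemma 3.1(a) applies with
$$x=k/a_1,\qquad y=k/a_2,\qquad\delta:=\max\{m_1+m_2-\tfrac23,-\tfrac23\}.$$
Here $q=k^2/\tau$ and $d=qz/\tau$. Concavity of the logarithm gives
$$\ln(1+A)\le\ln\frac{W+4n}W+\frac{4t\,\delta}{W+4n},\qquad W+4n=(q+\tfrac{16}9)(q+\tfrac{40}9)+\tfrac67d.\tag{9}$$

We substitute $k=\sqrt\tau\,s$ and integrate. For $a\ge2\sqrt b>0$, factorization shows that $\frac1\pi\int_0^\infty\ln(1+as^{-2}+bs^{-4})\,ds=(a+2\sqrt b)^{1/2}$. The first term of (9) therefore contributes
$$I(z):=\sqrt{\gamma_1^2(1-z)+\tfrac67z}-\sqrt{\gamma_0^2(1-z)+\tfrac67z},\qquad\gamma_0:=\tfrac{\sqrt{10}}3,\quad\gamma_1:=\gamma_0+\tfrac23.$$
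Write the contribution of the second term as $\chi\varrho\delta$. From (2) and $(q+\frac{16}9)(q+\frac{40}9)\ge11q$, we get
$$\sqrt\tau\ge\varrho\ge\frac{\sqrt\tau}{1+z/(11\tau)}\ge\frac{\sqrt\tau}{\sqrt{1+z/(4\tau)}}=2\tau.$$
The third inequality uses $z/\tau\le\frac94$.

Next, write the square in $\Theta$ as $X^2=\max_b(2bX-b^2)$, and maximize over $m_1,m_2$ first. As $a_1^3+a_2^3=1-3\tau$, this gives, for every real $\varrho$,
$$\Theta+\varrho(m_1+m_2)\le\max_b\Big(\frac{\varrho^2}{4\tau}+(4\tau-\varrho)b-3\tau b^2\Big)=\tfrac23\varrho+\frac{(\varrho-2\tau)^2}{3\tau}.$$
The choice $\varrho=0$ shows that $\Theta\le\frac43\tau$. For either value in the definition of $\delta$, we obtain
$$\Theta+\varrho\delta\le\frac{(\varrho-2\tau)^2}{3\tau}\le\tfrac13\big(1-\sqrt{1-z}\big)^2.$$
Since $1-\sqrt{1-z}\le z/1.8$, it follows that $\Gamma\le I(z)+0.003z^2$.

The inequalities $1-\frac s2-\frac{s^2}2\le\sqrt{1-s}\le1-\frac s2-\frac{s^2}8$ yield
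$$I(z)\le\tfrac23-0.4908z-0.081z^2.$$
On the other hand, the right-hand side of (8) equals
$$\frac23-\frac2{3\ln2}\sum_{j\ge1}\frac{z^j}{2j(2j-1)}\ge\tfrac23-0.481z-0.099z^2.$$
Thus (8) holds, because $0.0098z\ge0.021z^2$ on $[0,0.36]$.

*Case 2: $p_1\ge4p_2$.* Normalize $p_2=1$ and $p_1=R\ge4$. By (3), we have $\kappa_1\ge k/R$, $\kappa_2\ge k$ and $\mu_2\le\kappa_2/k$.

Replace $\kappa_1$ by $\max\{\kappa_1,k/4\}$. By Lemma 3.2, this lowers the integral term of (4) by at most
$$\frac1\pi\int_0^\infty\!\!\int_{k/R}^{k/4}\frac{4\kappa^2\,d\kappa\,dk}{k(1+\kappa^2)(2+\kappa^2)}=2(\sqrt2-1)\ln\frac R4.$$
After the replacement, Lemma 3.1(b) applies with $x=k/4$, $y=k$ and $\delta:=\max\{m_2-\frac13,-\frac23\}$. Integrating (9), now with $k=2s$, gives $5I(0.36)+\chi\varrho\delta$ for a constant $\varrho\in[0,2]$.

Maximizing $p\Theta$ over $m_1$, we arrive at
$$\Gamma\le5I(0.36)+2(\sqrt2-1)\ln\frac R4+\chi\Big[\frac{(2a_1-a_2m_2)^2}{1+a_1+a_1^2}-m_2^2+\varrho\delta\Big].\tag{10}$$
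We compare the right-hand sides of (10) and (8) as functions of $R$, with $m_2$ fixed.

At $R=4$, the bracket equals $(8-m_2)^2/61-m_2^2+\varrho\delta$. It is at most $\frac{16}{15}$ if $\delta\le0$, and at most $\frac{23}{20}$ if $\delta>0$. Since $5I(0.36)<2.374$, the right-hand side of (10) is less than $2.404$. That of (8) is $\frac23(5\log_25-8)>2.406$.

For $R\ge4$, we have $da_1/d\ln R=\tau\le0.16$. The derivative of the bracket with respect to $\ln R$ is therefore at most $0.16\cdot12/2.44<0.8$. Hence that of the right-hand side of (10) is less than $0.85$. For (8), the derivative is
$$\tfrac23R\log_2(1+1/R)\ge\tfrac83\log_2\tfrac54>0.858.$$
So (8) holds for all $R\ge4$. ■

**Theorem 3.4** *For every nested sign matrix $M$ of order $r$ and every unit vector $v$ with positive entries,*
$$\|D_vMD_v\|_1\le1+\frac23\sum_{i=1}^rv_i^2\log_2\frac1{v_i^2}\le1+\frac23\log_2r.$$

**Proof**

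For the $1\times1$ zero matrix, $w=p/k$ and $m=0$, so $\Phi=p$. Induction with Proposition 3.3 gives $\Phi(M,v)\le p+\frac23\sum_iv_i^2\log_2(p/v_i^2)$ for every positive $v$. Finally, $\|B\|_1\le\Phi(M,v)$. ■

## 4 The norm of Clarke subdifferentials

**Theorem 4.1** *Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, and let $\phi$ be a symmetric gauge. Suppose that the symmetric mapping $g$ is $L$-Lipschitz on $\Omega$ for $\phi$. Then, for all $u\in\Omega_{\mathcal J}$, $V\in\partial_CG(u)$ and $h\in\mathcal J$,*
$$\|Vh\|_\phi\le\Big(\frac23\log_2r+2\Big)L\,\|h\|_\phi.$$
*Moreover, $G$ is Lipschitz for $\|\cdot\|_\phi$, with the same constant, on every open convex subset of $\Omega_{\mathcal J}$.*

**Proof**

We may assume $L=1$. First let $u$ be as in Theorem 2.1. Compare $g$ at $\lambda$ and at the vector obtained by exchanging $\lambda_i$ and $\lambda_j$. The symmetry of $g$ gives $|g_i(\lambda)-g_j(\lambda)|\le|\lambda_i-\lambda_j|$. Lemma 2.3, Theorem 3.4 and Lemma 2.2 now show that
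$$\|\omega\bullet h\|_\phi\le(1+\tfrac23\log_2r)\|h\|_\phi.$$
The matrix $g'(\lambda)$ is a contraction for $\phi$. The other term of $G'(u)h$ thus has norm at most $\|I\bullet h\|_\phi$, which is at most $\|h\|_\phi$ by Lemma 2.2.

These points $u$ have full measure, by Rademacher's theorem and because repeated eigenvalues occur only on the zero set of a nonzero polynomial. Integrating along almost every segment and using continuity gives the Lipschitz estimate. The bound then holds for every Jacobian of $G$, for their limits, and for convex combinations of these limits. ■

**Theorem 4.2** *Let $\mathcal J$ be the algebra of real symmetric, or of complex Hermitian, matrices of order $r$. Let $C<\frac23\lfloor\log_2r\rfloor+\frac13$. There is a continuously differentiable $f:\mathbb R\to\mathbb R$ with $|f'|\le1$ such that the spectral mapping generated by $g(\lambda)=(f(\lambda_1),\dots,f(\lambda_r))$ satisfies*
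$$\|G'(u)h\|_\infty>C\|h\|_\infty$$
*for some $u,h\in\mathcal J$.*

**Proof**

Padding $h$ with zeros reduces the statement to $r=2^N$. Define
$$M_0:=\big(\tfrac13\big),\qquad M_N:=\begin{pmatrix}-M_{N-1}&J\\J&-M_{N-1}\end{pmatrix}.$$
By induction, $M_N\mathbf 1=\frac13\,2^N\mathbf 1$. The vector $(\mathbf 1,-\mathbf 1)$ has eigenvalue $-\frac23\,2^N$. The remaining eigenvalues are those of $-M_{N-1}$ on $\mathbf 1^\perp$, each taken twice. Hence
$$2^{-N}\|M_N\|_1=\tfrac23N+\tfrac13.$$

Index the rows by $\alpha\in\{0,1\}^N$. The diagonal entries of $M_N$ equal $(-1)^N/3$. For $\alpha\ne\alpha'$, the entry is $(-1)^{N-k}$, where $k$ is the last position at which $\alpha$ and $\alpha'$ differ.

For $0<\epsilon<1$ and large $K$, put
$$\lambda_\alpha:=\sum_k\alpha_kK^k,\qquad f_\alpha:=(1-\epsilon)\sum_k(-1)^{N-k}\alpha_kK^k.$$
As $K\to\infty$, the quotient $(f_\alpha-f_{\alpha'})/(\lambda_\alpha-\lambda_{\alpha'})$ tends to $(1-\epsilon)(M_N)_{\alpha\alpha'}$. For large $K$, all these quotients lie in $(-1,1)$. There is then a continuously differentiable $f$ with $|f'|\le1$, $f(\lambda_\alpha)=f_\alpha$ and $f'(\lambda_\alpha)=(-1)^N/3$.

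At $u=\mathrm{diag}(\lambda_\alpha)$, Theorem 2.1 shows that $G'(u)$ is the entrywise product with a matrix as close to $M_N$ as we wish. Take $h:=\mathrm{sign}(M_N)$ in the sense of the functional calculus. Then $\|h\|_\infty=1$, and
$$\|M_N\bullet h\|_\infty\ge2^{-N}\mathbf 1^T(M_N\bullet h)\mathbf 1=2^{-N}\mathrm{tr}(M_Nh)=\tfrac23N+\tfrac13.\qquad■$$

The mappings in Theorem 4.2 are gradients of the spectral functions $u\mapsto\mathrm{tr}\,F(u)$ with $F'=f$. Restricting the question to gradients therefore does not lower the coefficient.

**Example 4.1** Let $\Lambda_r$ be the least constant such that
$$\|f(X)-f(Y)\|_\infty\le\Lambda_r\,\mathrm{Lip}(f)\,\|X-Y\|_\infty$$
for all real Lipschitz functions $f$ and all Hermitian $X,Y$ of order $r$. Theorems 4.1 and 4.2 give
$$\tfrac23\log_2r-\tfrac13<\Lambda_r\le\tfrac23\log_2r+2.$$
The upper bound holds in every unitarily invariant norm. The lower bound also holds in the trace norm, because the Jacobians in Theorem 4.2 are self-adjoint. ■

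These bounds locate $\Lambda_r$ in an interval of length $7/3$. We have not determined its exact value for a given $r$.

## References

[AP11] A. Aleksandrov and V. Peller, *Estimates of operator moduli of continuity*, Journal of Functional Analysis **261** (2011), 2741–2796.

[Aud13] K. Audenaert, *Schur multiplier norms for Loewner matrices*, arXiv:1303.7365, 2013.

[Bae06] M. Baes, *Spectral Functions and Smoothing Techniques in Jordan Algebras*, Ph.D. thesis, Université Catholique de Louvain, 2006.

[Bae07] M. Baes, *Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras*, Linear Algebra and its Applications **422** (2007), 664–700.

[Bae08] M. Baes, *Bouligand and Clarke subdifferentials of spectral mappings in Euclidean Jordan algebras*, manuscript, September 2008.

[Bha97] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[Bur84] D. Burkholder, *Boundary value problems and sharp inequalities for martingale transforms*, Annals of Probability **12** (1984), 647–702.

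[CMPS14] M. Caspers, S. Montgomery-Smith, D. Potapov and F. Sukochev, *The best constants for operator Lipschitz functions on Schatten classes*, Journal of Functional Analysis **267** (2014), 3557–3579.

[Cou40] C. Coulson, *On the calculation of the energy in unsaturated hydrocarbon molecules*, Proceedings of the Cambridge Philosophical Society **36** (1940), 201–203.

[Dav88] E. B. Davies, *Lipschitz continuity of functions of operators in the Schatten classes*, Journal of the London Mathematical Society **37** (1988), 148–157.

[DSST20] C. Ding, D. Sun, J. Sun and K.-C. Toh, *Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian*, SIAM Journal on Optimization **30** (2020), 630–659.

[FK94] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[Gow20] M. S. Gowda, *Some majorization inequalities induced by Schur products in Euclidean Jordan algebras*, Linear Algebra and its Applications **600** (2020), 1–21.

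[Kat73] T. Kato, *Continuity of the map S → |S| for linear operators*, Proceedings of the Japan Academy **49** (1973), 157–160.

[Luc59] R. D. Luce, *Individual Choice Behavior*, Wiley, 1959.

[Mat93] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM Journal on Matrix Analysis and Applications **14** (1993), 1152–1167.

[PS11] D. Potapov and F. Sukochev, *Operator-Lipschitz functions in Schatten–von Neumann classes*, Acta Mathematica **207** (2011), 375–389.

[QS93] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming **58** (1993), 353–367.
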